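# Sorting the Signs: A Simpler Proof of the Rademacher Bound for Data Interpolating Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Interpolating Prediction (DIP) averages a classifier over random mixtures of its input with training points. Shimada et al. (2019) bounded the Rademacher complexity of the resulting loss class, using Talagrand's contraction lemma as a black box. We prove the same bound, with the same constant and hypotheses, directly from the definition. We list all sign vectors in a table and rewrite each column once, by pairwise comparisons of predictions. The loss is then removed by summing a two-term Lipschitz inequality, and the averaging is removed by linearity of expectation.

## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of examples. Shimada et al. (2019) built this mixing into the classifier, so that it also takes place at test time. Their main theorem shows that doing so improves a norm-based bound on the empirical Rademacher complexity. Later studies bounded other classes associated with Mixup (Kimura, 2020; Zhang et al., 2021), analyzed the moments of mixed samples (Carratino et al., 2020), and treated losses averaged over a group (Chen et al., 2019). We know of no second proof of the DIP theorem.

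The original proof cites its one nontrivial ingredient, the contraction lemma (Ledoux and Talagrand, 1991, Theorem 4.12). The simplest proof of that lemma known to us is the one by Meir and Zhang (2003). Versions of it appear in textbooks (Shalev-Shwartz and Ben-David, 2014; Mohri et al., 2018), and Maurer (2016) extended it to vectors. It is an induction through intermediate expected suprema, in which the loss has been removed from some samples and kept on the others. The DIP proof then exchanges a supremum with the mixing expectation and expands a double sum.

We avoid these manipulations of suprema by fixing the hypotheses and moving the signs. The pairing of sign vectors that differ in one coordinate, and the Lipschitz estimate on each pair, come from the classical contraction argument. Operating on one coordinate at a time also recalls shifting in extremal set theory (Frankl, 1987). The closing use of the norm assumption and Jensen's inequality follows Shimada et al. Our contribution is the rearrangement of signs that joins these pieces in a single calculation. We have not seen this formulation elsewhere.

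## 2 Proposed Argument

### 2.1 Data Interpolating Prediction

Fix a sample $(x_1,y_1),\dots,(x_n,y_n)$ with $x_i\in\mathbb R^d$, and let $\widehat p$ be the empirical distribution of its inputs. Draw $\lambda$ from any distribution on $[0,1]$, and independently draw $x'\sim\widehat p$. The mixed sample is

$$
z_i:=\lambda x_i+(1-\lambda)x',\qquad i=1,\dots,n.
$$

Let $\mathcal H$ be a nonempty class of functions $\mathbb R^d\to\mathbb R$. The DIP class $\mathcal F$ consists of the functions

$$
f(x):=\mathbb E_{\lambda,x'}\big[h(\lambda x+(1-\lambda)x')\big],\qquad h\in\mathcal H, \tag{1}
$$

where the expectations are understood to exist and be finite. In particular, $f(x_i)=\mathbb E[h(z_i)]$. For a loss $\ell$, we write $\ell\circ\mathcal F$ for the class of maps $(x,y)\mapsto\ell(f(x),y)$ with $f\in\mathcal F$.

### 2.2 Bound on the Rademacher Complexity

The empirical Rademacher complexity of a class $\mathcal G$ at points $w_1,\dots,w_n$ is

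$$
\widehat{\mathfrak R}_n(\mathcal G;w):=\frac1{n2^n}\sum_{\epsilon\in\{\pm1\}^n}\ \sup_{g\in\mathcal G}\sum_{i=1}^n\epsilon_i\,g(w_i). \tag{2}
$$

We omit $w$ when it is the training sample. The assumption on the base class is that, for a constant $C_{\mathcal H}\ge0$,

$$
\widehat{\mathfrak R}_n(\mathcal H;z)\le\frac{C_{\mathcal H}}n\sqrt{\sum_{i=1}^n\|z_i\|_2^2}. \tag{3}
$$

We require (3) only for almost every mixed sample $z$, which is exactly where the original proof uses it.

**Theorem 1** (Shimada et al., 2019, Theorem 1). *Assume (3), and let $\ell(\cdot,y)$ be $\rho$-Lipschitz for each label $y$, where $0<\rho<\infty$. With $C_\lambda:=\mathbb E[\lambda^2+(1-\lambda)^2]$,*

$$
\widehat{\mathfrak R}_n(\ell\circ\mathcal F)\le\frac{\rho C_{\mathcal H}}{\sqrt n}\sqrt{C_\lambda\,\frac1n\sum_{i=1}^n\|x_i\|_2^2+(1-C_\lambda)\Big\|\frac1n\sum_{i=1}^nx_i\Big\|_2^2}.
$$

The complete proof is in Appendix A.

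### 2.3 Sorting the Signs

The sum in (2) does not depend on the order in which the sign vectors are listed. Take $2^n$ classifiers, allowing repetitions, and give each a different sign vector. In round $i$, pair the classifiers whose current vectors differ only in position $i$. Within each pair, give the plus sign in that position to the classifier with the larger prediction at $x_i$, and the minus sign to the other.

Every sign vector is still used exactly once. Moreover, the signed sum of the two predictions in a pair is now their absolute difference, which is the quantity that controls the difference of their losses.

## 3 Example and Comparison

Table 1 shows the procedure for $n=2$. Round 1 compares rows $\{1,3\}$ and $\{2,4\}$. Round 2 uses the updated signs, so it compares rows $\{1,4\}$ and $\{2,3\}$.

*Table 1: The predictions stay in place while the signs move.*

| Row $r$ | $(f_r(x_1),f_r(x_2))$ | Initial signs | After round 1 | After round 2 |
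|---|---|---|---|---|
| 1 | $(0,3)$ | $(+,+)$ | $(-,+)$ | $(-,+)$ |
| 2 | $(3,2)$ | $(+,-)$ | $(+,-)$ | $(+,+)$ |
| 3 | $(1,0)$ | $(-,+)$ | $(+,+)$ | $(+,-)$ |
| 4 | $(2,1)$ | $(-,-)$ | $(-,-)$ | $(-,-)$ |

Table 2 compares our proof with the original one, completed by the standard proof of contraction. Both visit the $n$ coordinates in turn. In ours, the only fact carried from one round to the next is that the rows are distinct.

*Table 2: What each proof needs.*

| Task | Existing proof | This proof |
|---|---|---|
| Remove the loss | Induction over intermediate expected suprema, conditioning and optimizing again at each step | One rearrangement of signs, then a sum of two-term inequalities |
| Remove the averaging | Exchange of supremum and expectation | Linearity for a finite sum |
| Compute the second moment | Six lines of expansion through a double sum | One identity for two independent draws |

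**Remarks.** Contraction is a special case of Theorem 1, so a self-contained proof must account for it. Indeed, take $\lambda\equiv1$ and inputs that are not all zero, and choose $C_{\mathcal H}$ to give equality in (3). The theorem then reads $\widehat{\mathfrak R}_n(\ell\circ\mathcal H)\le\rho\,\widehat{\mathfrak R}_n(\mathcal H)$.

Shimada et al. display (3) with the symbols $x_i$ and then apply it to mixed samples. Assuming it at the training sample alone would not suffice. For example, take $(x_1,x_2)=(-1,1)$, $\mathcal H=\{x\mapsto\pm(1-x^2)\}$ and $\ell(t,y)=t$. Then $\widehat{\mathfrak R}_2(\mathcal H)=0$, whereas $\widehat{\mathfrak R}_2(\ell\circ\mathcal F)=(1-C_\lambda)/2$, which is positive unless $\lambda\in\{0,1\}$ almost surely.

## 4 Conclusion

We proved the DIP complexity bound at full strength by rearranging a finite table of signs. The argument cites no result about Rademacher averages. Beyond the hypotheses of the theorem, its only analytic tool is Jensen's inequality for the square root.

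## A Proof of Theorem 1

**Definition 1.** Put $N=2^n$. A *sign table* is an $N\times n$ matrix whose rows list each vector of $\{\pm1\}^n$ exactly once.

Fix a sign table $(\epsilon_{ri})$ and arbitrary $h_1,\dots,h_N\in\mathcal H$. Let $f_r$ be the classifier obtained from $h_r$ by (1), and set $t_{ri}:=f_r(x_i)=\mathbb E[h_r(z_i)]$.

For $i=1,\dots,n$ in turn, pair the rows of the current table that agree outside column $i$. Name the rows of each pair $r,s$ so that $t_{ri}\ge t_{si}$, and set their entries in column $i$ to $+1$ and $-1$, respectively. This either keeps or exchanges the two sign vectors, so the matrix remains a sign table. Call the final table $(\sigma_{ri})$. It depends only on $\epsilon$ and $t$, and hence is not random.

Column $i$ changes only in round $i$. Each pair $r,s$ of that round therefore has $\epsilon_{ri}=-\epsilon_{si}$ and $(\sigma_{ri},\sigma_{si})=(1,-1)$, and the Lipschitz condition gives

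$$
\epsilon_{ri}\,\ell(t_{ri},y_i)+\epsilon_{si}\,\ell(t_{si},y_i)\le\rho\,(t_{ri}-t_{si})=\rho\,(\sigma_{ri}t_{ri}+\sigma_{si}t_{si}). \tag{4}
$$

Summing over all pairs of all rounds counts each index $(r,i)$ once, so

$$
\begin{aligned}
\frac1{nN}\sum_{r,i}\epsilon_{ri}\,\ell(f_r(x_i),y_i)
&\le\rho\,\mathbb E\Big[\frac1{nN}\sum_{r,i}\sigma_{ri}\,h_r(z_i)\Big]
&&(\because\text{(4) and linearity})\\
&\le\frac{\rho C_{\mathcal H}}n\,\mathbb E\sqrt{\sum_i\|z_i\|_2^2}
&&(\because\text{(2) and (3), as }\sigma\text{ is a sign table})\\
&\le\frac{\rho C_{\mathcal H}}{\sqrt n}\sqrt{\frac1n\sum_i\mathbb E\|z_i\|_2^2}
&&(\because\text{Jensen's inequality}).
\end{aligned}
$$

By (2), the supremum of the left-hand side over $h_1,\dots,h_N$ is $\widehat{\mathfrak R}_n(\ell\circ\mathcal F)$.

Finally, draw $x\sim\widehat p$ independently of $(\lambda,x')$. Since $\mathbb E[2\lambda(1-\lambda)]=1-C_\lambda$ and $\mathbb E\langle x,x'\rangle=\|\mathbb Ex\|_2^2$, the quantity under the last square root is

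$$
\mathbb E\|\lambda x+(1-\lambda)x'\|_2^2=C_\lambda\,\mathbb E\|x\|_2^2+(1-C_\lambda)\,\|\mathbb Ex\|_2^2,
$$

which is the expression in Theorem 1. $\qquad\blacksquare$
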